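\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\overset{d}{\longrightarrow}}

\begin{document}

\title[Optimal estimation from projected normal data]{Optimal estimation for $N(\mu,\sigma^2 I_d)$ from projected data, uniformly in dimension, sample size and noise level}
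\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $L$ independent $N(\mu,\sigma^2I_d)$ vectors are observed only through their directions. Figueras, Persson and Viitasaari gave a $\sqrt L$-consistent estimator of $\lambda=\sigma^2/|\mu|^2$ for $d=3$ and fixed $\lambda$. We find the optimal asymptotic variance $V(L,d,\lambda)$ for estimating $\log\lambda$, with its exact constant and with no relation imposed between $L$, $d$ and $\lambda$. Consistent estimation is possible if and only if $V\to0$. Under this condition alone, one corrected likelihood estimator is asymptotically normal and locally asymptotically minimax. As $d\to\infty$, the lengths of the vectors carry no additional information about $\lambda$, to first order.
\end{abstract}

\maketitle

{\bf 2020 AMS Classification Numbers: 62H11 (Primary), 62F12, 62C20 (Secondary)}

\tableofcontents

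\section{Introduction}

In many experiments a vector is recorded only through its direction. Examples are wind directions, phases of EEG signals \cite{MS} and normalised word embeddings \cite{JJP}; see \cite{MJ} for the general theory. In the last example the dimension can exceed the sample size, so asymptotics on a fixed sphere are of limited use. A basic model for such data is the projected normal distribution, the law of $X/|X|$ for $X\sim N(\mu,\sigma^2I_d)$. It depends on the direction of $\mu$ and on the noise level $\lambda=\sigma^2/|\mu|^2$.

Figueras, Persson and Viitasaari \cite[Theorem 2.8]{FPV} showed that, for $d=3$ and fixed $\lambda$, inverting the intrinsic sample variance estimates $\lambda$ at rate $\sqrt L$. On the circle, likelihood methods go back at least to Presnell, Morrison and Littell \cite{PML}, and Mardia and Miranda de S\'a \cite{MS} recently studied likelihood and moment estimators, using von Mises approximations for bias and variance. Moment approximations in general dimension are given in \cite{HB}. More is known for the von Mises--Fisher family. Bias corrections for its concentration are developed in \cite{BF,JJP}. Paindaveine and Verdebout \cite{PV} obtain optimal tests for its direction in all high-dimensional regimes, and their Theorem 3 gives local asymptotic normality jointly in direction and concentration when the latter is of order $d/\sqrt L$. The Rayleigh statistic under high-dimensional rotationally symmetric alternatives is analysed in \cite{CPV}. For unprojected normal data, minimax rates for $|\mu|^2$ can be found in \cite{CCT}.

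Here we let $L\ge2$, $d\ge2$ and $\lambda>0$ vary freely. We identify a quantity $V=V(L,d,\lambda)$, which lies within a factor $d/(d-1)$ of
\begin{equation}\label{eq:V0}
V_0=\frac1{L-1}\Big(4\lambda+\frac2d+\frac{2d\lambda^2}{L}\Big),
\end{equation}
and an estimator $\hat\lambda$, free of tuning parameters, such that $\log(\hat\lambda/\lambda)/\sqrt V$ is asymptotically standard normal whenever $V\to0$. We show that no estimator improves on the constant, and that none is consistent unless $V\to0$. Nearly uniform data, highly concentrated data and samples of size two are all covered. For fixed $\lambda$ and large $d$, our estimator is efficient as soon as $L\gg\sqrt d$. In contrast, the estimator of \cite{FPV}, extended to $\Sp^{d-1}$, is inconsistent for $\sqrt d\ll L=O(d)$, and the maximum likelihood estimator is efficient only for $L\gg d^2$. On $\Sp^2$, our estimator has a strictly smaller asymptotic variance than that of \cite{FPV} at every $\lambda$. For fixed $d$ and $\lambda$ the efficiency of likelihood estimators is classical. What is new, to our knowledge, is the optimal variance over the whole range of $(L,d,\lambda)$ and its attainment by a single estimator.

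Section \ref{sec:main} contains the setting, the estimator and the results. The proofs are collected in Section \ref{sec:proofs}.

\section{Main result}\label{sec:main}

After fixing notation, we bound the information in one observation in Section \ref{sec:info}. The main theorems are in Section \ref{sec:est}, and Section \ref{sec:comp} compares our estimator with the existing ones.

\subsection{Notation and General Setting}

Let $d,L\ge2$, let $X_1,\dots,X_L$ be independent $N(\mu,\sigma^2I_d)$ vectors with $\mu\ne0$, and let $Y_i=\pr(X_i)=X_i/|X_i|$ be the observations. Put
\[
\theta=\mu/\sigma=\rho u,\quad \rho=|\theta|,\qquad s=\rho^2=1/\lambda,\qquad k=d-1,\qquad T=s+d .
\]
The law of $Y_i$ depends only on $\theta$, so we take $\sigma=1$ unless stated otherwise. A generic observation is decomposed as
\[
X=\theta+Z,\qquad Z=zu+Z^\perp,\qquad R=|X|,\qquad Y=X/R=cu+y,
\]
where $Z^\perp$ and $y$ are orthogonal to $u$. We write $\av A_i$ or $\bar A$ for $L^{-1}\sum_iA_i$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. The standard normal distribution function is $\Phi$.

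For $j\ge0$ let $M_j(t)=\int_0^\infty r^je^{-r^2/2+tr}\,dr$. Integration by parts gives
\begin{equation}\label{eq:rec}
M_1=tM_0+1,\qquad M_{j+1}=tM_j+jM_{j-1}\quad(j\ge1).
\end{equation}
In polar coordinates one sees that $Y$ has density $(2\pi)^{-d/2}e^{-s/2}M_k(\theta\cdot x)$ on $\Sp^{d-1}$. Moreover, given $Y$, the length $R$ has mean $m(\rho c)$ and variance $v(\rho c)$, where
\[
m=M_{k+1}/M_k,\qquad v=m'.
\]

\subsection{The Information in a Projected Observation}\label{sec:info}

The score for $\rho$ and its Fisher information are
\[
\xi=m(\rho c)c-\rho=\E[z\mid Y],\qquad \I=\I(d,\lambda)=\E\xi^2 .
\]

\begin{definition}
For $L,d\ge2$ and $\lambda>0$, set
\[
V=V(L,d,\lambda)=\frac1{L-1}\Big(\frac{4\lambda}{\I}+\frac{2d\lambda^2}{L}\Big).
\]
\end{definition}

The number $\I$ is a one-dimensional integral. The following bounds are proved in Section \ref{sec:pfinfo}.

\begin{prop}\label{prop:info}
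For all $d,L\ge2$ and $\lambda>0$,
\[
\frac{2(d-1)}{2d+s}\le\I\le\frac{2d}{2d+s},\qquad\text{and hence}\qquad V_0\le V\le\frac d{d-1}V_0 .
\]
Moreover, $V(L,d,\lambda')/V(L,d,\lambda)\to1$ as $\lambda'/\lambda\to1$, uniformly in $(L,d,\lambda)$.
\end{prop}

\subsection{Estimating the Noise Level on $\Sp^{d-1}$}\label{sec:est}

Up to a constant, the average log-likelihood is
\[
\ell(\vartheta)=\av\log M_k(\vartheta\cdot Y_i)-|\vartheta|^2/2 .
\]
It is strictly concave because $0<v<1$ (Lemma \ref{lem:radial}); for the circle see \cite{PML}. Almost surely the $Y_i$ do not lie on one line. Then $\ell\to-\infty$ at infinity, since $M_k(t)\le C_k(1+|t|)^ke^{t^2/2}$. So $\ell$ has a unique maximiser $\hat\theta$, characterised by
\begin{equation}\label{eq:mle}
\hat\theta=\av m(\hat\theta\cdot Y_i)Y_i .
\end{equation}
It can be computed by iterating \eqref{eq:mle}, which is gradient ascent with unit step.

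\begin{definition}
The \emph{corrected likelihood estimator} is $\hat\lambda=1/\hat s$, where
\[
\hat s=\frac{(L-1)|\hat\theta|^2-d}{L},
\]
with $\hat\lambda=\infty$ if $\hat s\le0$.
\end{definition}

This is the degrees-of-freedom correction that one would make for unprojected normal data. Our main theorem, proved in Section \ref{sec:pfmain}, shows that it remains accurate after projection in every regime.

\begin{theorem}\label{thm:main}
We have
\[
\lim_{\eta\downarrow0}\ \sup_{V(L,d,\lambda)\le\eta}\ \sup_{x\in\R}
\Big|\PP\Big(\frac{\log(\hat\lambda/\lambda)}{\sqrt V}\le x\Big)-\Phi(x)\Big|=0,
\]
where the first supremum is over all $L\ge2$, $d\ge2$, $\mu\in\R^d\setminus\{0\}$ and $\sigma>0$ satisfying the constraint.
\end{theorem}

By Proposition \ref{prop:info}, $V$ may be replaced by $V(L,d,\hat\lambda)$ in the denominator. This gives confidence intervals with the same uniform validity.

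The next theorem, proved in Section \ref{sec:pflower}, shows that neither the condition nor the variance can be improved. In it, $\lambda'$ is the noise level of a parameter $(\mu',\sigma')$.

\begin{theorem}\label{thm:lower}
Let $\tilde\lambda$ be any estimator based on $Y_1,\dots,Y_L$, and let $V=V(L,d,\lambda)$.
\begin{enumerate}[(a)]
\item For all $(L,d,\lambda)$ and $0<\delta\le\sqrt V/8$, there is $(\mu',\sigma')$ with $\lambda'\in\{\lambda,\lambda e^{2\delta}\}$ such that
$\PP_{\mu',\sigma'}(|\log(\tilde\lambda/\lambda')|\ge\delta)\ge1/4$.
\item Let $w:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing, and let $G\sim N(0,1)$. Along every sequence of triples $(L,d,\lambda)$ with $V\to0$,
\[
\lim_{H\to\infty}\ \liminf\ \sup_{|\log(\lambda'/\lambda)|\le H\sqrt V}
\E_{\mu',\sigma'}\,w\Big(\frac{|\log(\tilde\lambda/\lambda')|}{\sqrt V}\Big)\ge\E w(|G|).
\]
For $\tilde\lambda=\hat\lambda$, the supremum converges to $\E w(|G|)$ for each $H$.
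\item Part (a) also holds for estimators based on $X_1,\dots,X_L$. So does the inequality in (b), provided that $d\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
It follows that $\tilde\lambda/\lambda'\to1$ in probability can be achieved, uniformly over directions and over $\lambda'\in[\lambda,2\lambda]$, if and only if $V\to0$. More precisely, the sample size needed for a small relative error $\delta$, with probability $0.9$, is up to absolute constants
\[
1+\frac{\lambda+1/d}{\delta^2}+\frac{\lambda\sqrt d}{\delta}.
\]
For instance, two observations suffice for consistency when $d\to\infty$ and $\lambda\sqrt d\to0$. We do not obtain a rate for the convergence in Theorem \ref{thm:main}.
\end{remark}

\subsection{Comparison with Earlier Estimators}\label{sec:comp}

Let $\phi=\dist(u,Y)$ be the geodesic distance, and let $F(\lambda)=\E\phi^2$. Since
\begin{equation}\label{eq:cot}
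\cot\phi=(\rho+z)/|Z^\perp|,
\end{equation}
the angle $\phi$ is strictly decreasing in $\rho$ for almost every $Z$. Hence $F$ is continuous and strictly increasing, which extends \cite[Proposition 2.7]{FPV} to all $d$. The intrinsic estimator is
\[
\hat\lambda_{\rm int}=F^{-1}(\hat F),\qquad \hat F=\frac1{L-1}\min_{q\in\Sp^{d-1}}\sum_i\dist^2(q,Y_i),
\]
with $\hat\lambda_{\rm int}=\infty$ if $\hat F\ge\sup F$. For $d=3$ it is the estimator of \cite{FPV}. The maximum likelihood estimator is $\hat\lambda_{\rm ML}=|\hat\theta|^{-2}$. The following is proved in Section \ref{sec:pfcomp}.

\begin{prop}\label{prop:comp}
\begin{enumerate}[(a)]
\item For fixed $d$ and $\lambda$, as $L\to\infty$,
\[
\log(\hat\lambda_{\rm int}/\lambda)/\sqrt V\tod N(0,r^{-2}),
\]
where $r$ is the correlation of $\phi^2$ and $\xi$, and $0<r^2<1$.
\item Fix $\lambda$ and $K>0$, and let $d\to\infty$ with $L/\sqrt d\to\infty$ and $L\le Kd$. Then $V\to0$, but $\PP\big(1/\hat\lambda_{\rm int}\ge1/\lambda+1/(2K)\big)\to1$.
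\item Let $V\to0$. Then $\hat\lambda_{\rm ML}/\lambda\to1$ in probability if and only if $(1+d\lambda)/L\to0$. Further, $\log(\hat\lambda_{\rm ML}/\lambda)/\sqrt V\tod N(0,1)$ if and only if $d(1+d\lambda)/L\to0$.
\end{enumerate}
\end{prop}

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes absolute constants. For a random variable or vector $A$ we write $A=O_*(b)$ if $(\E|A|^p)^{1/p}\le C_pb$ for every $p\ge1$, with $C_p$ depending only on $p$. By H\"older's inequality such bounds may be multiplied.

\subsection{Proof of Proposition \ref{prop:info}}\label{sec:pfinfo}

We start with two lemmas that are used throughout. The first concerns the unobserved length and the second the observed direction.

\begin{lemma}\label{lem:radial}
We have $v(\rho c)\le\E[R^2/(R^2+k)\mid Y]$. For all real $t$,
\[
0<v<1,\qquad v+m^2=d+tm,\qquad \Big|v-\frac{m^2}{m^2+d}\Big|\le\frac1d,\qquad |v'|\le\frac2{\sqrt k}.
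\]
For $t>0$, moreover, $1-v\le k/t^2$ and $|v'|\le4k/t^3$.
\end{lemma}

\begin{proof}
For $j\ge0$ let $r$ have density proportional to $r^je^{-r^2/2+tr}$ on $(0,\infty)$. Its mean is $m_j=M_{j+1}/M_j$ and its variance is $v_j=m_j'$. By \eqref{eq:rec}, $m_j\ge t$ and
\begin{equation}\label{eq:ric}
\E r^2=v_j+m_j^2=j+1+tm_j .
\end{equation}
The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} bounds the variance of a density $e^{-W}$ with $W''>0$ by $\E[1/W'']$. With Jensen's inequality it gives
\[
v_j\le\E\frac{r^2}{r^2+j}\le\frac{v_j+m_j^2}{v_j+m_j^2+j}.
\]
(For $j=0$ this says $v_0\le1$, which also follows from \eqref{eq:ric} and $m_0\ge t$.)

Next, $g=r^2-tr-j-1$ satisfies $\E[gf(r)]=\E[rf'(r)]$ for polynomials $f$. Thus $\E g=0$, $\E[gr]=m_j$ and $\E g^2=v_j+m_j^2+j+1$, and Cauchy--Schwarz gives $m_j^2\le v_j\E g^2$. The two bounds on $v_j$ rearrange to
\begin{equation}\label{eq:two}
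v_j(v_j+j-1)\le m_j^2(1-v_j)\le v_j(v_j+j+1).
\end{equation}
Differentiating \eqref{eq:ric} and eliminating $t$ gives $m_jv_j'=m_j^2(1-v_j)-v_j(j+1-v_j)$. Hence $|v_j'|\le2v_j/m_j$ by \eqref{eq:two}.

For $j=k$, \eqref{eq:two} yields $|m^2(1-v)-dv|\le1$ and $kv^2\le m^2$. This proves the assertions for real $t$. For $t>0$, differentiate $m=t+k/m_{k-1}$ to get
\[
1-v=\frac{kv_{k-1}}{m_{k-1}^2}\le\frac k{t^2},\qquad
|v'|\le\frac{k|v_{k-1}'|}{m_{k-1}^2}+\frac{2kv_{k-1}^2}{m_{k-1}^3}\le\frac{4k}{t^3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mom}
We have $\sqrt T\,Y=X+O_*(1)$, $Y-u=O_*(\sqrt{d/T})$, $\|\Cov Y\|\le C/T$ and
\begin{equation}\label{eq:c}
c=\frac\rho{\sqrt T}+\frac{\Lambda}{T^{3/2}}+O_*(1/T),\qquad \Lambda=d\,z-\frac\rho2(|Z|^2-d).
\end{equation}
Furthermore $\E Y=au$ with $a>0$, and for $d\ge3$
\begin{equation}\label{eq:a}
\frac s{T+2}\le a^2\le\frac s{T-2}.
\end{equation}
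\end{lemma}

\begin{proof}
Since $R^2-T=2\rho z+|Z|^2-d=O_*(\sqrt T)$, we have $|\sqrt T\,Y-X|=|R-\sqrt T|=O_*(1)$. This and $\sqrt T-\rho\le\sqrt d$ give the first three claims. With $x=R/\sqrt T$ we have $\rho+z=cx\sqrt T$, so
\[
c-\frac{\rho+z}{\sqrt T}\Big(1-\frac{R^2-T}{2T}\Big)=\frac c2(x-1)^2(x+2)=O_*(1/T).
\]
Expanding the product and using $z(R^2-T)=O_*(\sqrt T)$ gives \eqref{eq:c}.

Let $W_j$ be noncentral chi-square with $j$ degrees of freedom and noncentrality $s$. Thus $W_j\sim\chi^2_{j+2J}$, with $J$ Poisson of mean $s/2$. Differentiating this mixture in $\theta$ gives the standard identity $\E[Xf(|X|^2)]=\theta\,\E f(W_{d+2})$, so $a=\rho\,\E W_{d+2}^{-1/2}$. The lower bound in \eqref{eq:a} is then Jensen's inequality. For $j\ge1$, the numbers $g_j=\E W_{j+2}^{-1}=\E(j+2J)^{-1}$ satisfy $jg_j+sg_{j+2}=1$ and $g_j\ge1/(j+s)$. Hence $g_{j+2}\le1/(j+s)$, and $a^2\le sg_d\le s/(T-2)$.
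\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:info}]
Decomposing the variance of $\rho+z=cR$ given $Y$, we get
\begin{equation}\label{eq:I}
\I=1-\E[c^2v(\rho c)]=\E\big[|y|^2+c^2(1-v(\rho c))\big].
\end{equation}
Put $A=|Z^\perp|^2+k$. By Lemma \ref{lem:radial} and Cauchy--Schwarz,
\[
\I\ge\E\frac A{A+(\rho+z)^2}\ge\frac{(\E A)^2}{\E A^2+(s+1)\E A}=\frac{2k}{2d+s}.
\]
The variable $g=R^2-\rho cR-d=\rho z+|Z|^2-d$ has $\E[g\mid Y]=0$ by \eqref{eq:ric}. Therefore
\begin{equation}\label{eq:xi}
\xi=\E\Big[z-\frac{\rho g}{2d+s}\Bigm|Y\Big]=\frac{2\,\E[\Lambda\mid Y]}{2d+s}.
\end{equation}
As $\E\Lambda^2=d(2d+s)/2$, we obtain $\I\le2d/(2d+s)$.

For the last assertion it suffices to consider sequences on which $d\to\infty$ or $d$ is constant. In the first case use $V\sim V_0$. In the second, $(2d+s)\I$ is positive and continuous in $s\in[0,\infty)$, and it is enough to show that it has a positive finite limit at infinity. By \eqref{eq:I} and Lemma \ref{lem:radial},
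\[
s\I\le\E[s|y|^2]+k+s\,\Phi(-\rho).
\]
As $s\to\infty$, $s|y|^2\to|Z^\perp|^2$ almost surely, with bounded moments. Thus $\limsup s\I\le2k$, and by the lower bound the limit is $2k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

It suffices to show that
\begin{equation}\label{eq:goal}
(\lambda\hat s-1)/\sqrt V\tod N(0,1)
\end{equation}
along every sequence with $V\to0$. Put
\[
\eps^2=\frac{\lambda+1/d}{L}=\frac T{Lsd},\qquad S=\av y_iy_i^{\mathsf T},
\]
and note that $\eps^2\le V$. Passing to subsequences, we may assume that $d\eps\to\infty$ or that $d\eps$ is bounded.

In the first case the direction $u$ need not be estimable, so we do not expand the likelihood around $\theta$. Instead, Lemma \ref{lem:U} treats a closed-form estimator, and Lemma \ref{lem:high} shows that $\hat s$ is close to it. In the second case, Lemma \ref{lem:low} expands the profile likelihood far enough to identify the bias.

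Let
\[
B=|\bar Y|^2,\qquad U=\frac{LB-1}{L-1}=\frac1{L(L-1)}\sum_{i\ne j}Y_i\cdot Y_j,\qquad \tilde s=\frac{d\,U}{1-U}.
\]
Here $U$ is a centred form of the Rayleigh statistic. See \cite{CPV} for its limit theory as $L,d\to\infty$ and \cite{JJP} for its use in estimation. We need a version that allows bounded $L$.

\begin{lemma}\label{lem:U}
If $V\to0$ and $d\eps\to\infty$, then $(\lambda\tilde s-1)/\sqrt V\tod N(0,1)$. Moreover, $B/\E B\to1$ in probability and $1/(1-B)=O_P(T/d)$.
\end{lemma}

\begin{proof}
Here $d\to\infty$ and $1/d=o(\sqrt V)$. With $\zeta_i=Y_i-au$,
\[
U-a^2=2a(\bar c-a)+\frac1{L(L-1)}\sum_{i\ne j}\zeta_i\cdot\zeta_j .
\]
We compare $T(U-a^2)$ with
\[
Q=\frac{2a}{\sqrt T}\,\bar\Lambda+\frac1{L(L-1)}\sum_{i\ne j}Z_i\cdot Z_j .
\]
By Lemma \ref{lem:mom}, $c-a-T^{-3/2}\Lambda$ is centred and $O_*(1/T)$. Also $\zeta_i=Z_i/\sqrt T+r_i$, with $r_i$ centred and $O_*(T^{-1/2})$. The degenerate symmetric kernel
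\[
\zeta_1\cdot\zeta_2-Z_1\cdot Z_2/T=r_1\cdot\zeta_2+Z_1\cdot r_2/\sqrt T
\]
has second moment at most $2(\|\Cov Y\|+1/T)\E|r_1|^2\le C/T^2$. Hence
\[
\E\big(T(U-a^2)-Q\big)^2\le C\Big(\frac{a^2}L+\frac1{L^2}\Big).
\]
This is $O(\Var Q/d)$, because
\[
\Var Q=\frac{2a^2d(2d+s)}{TL}+\frac{2d}{L(L-1)}\ge2d\Big(\frac{a^2}L+\frac1{L^2}\Big).
\]

Take $u$ as the first coordinate axis. Then $Q$ is a multiple of the normal variable $\bar z$ plus $d$ i.i.d.\ centred Gaussian quadratic forms, one for each coordinate. The first form has variance at most $\Var Q/d$ and may be dropped. The others are independent of $\bar z$. They satisfy Lyapunov's condition, since the kurtosis of a Gaussian quadratic form is at most $15$. So $Q/\sqrt{\Var Q}\tod N(0,1)$.

By \eqref{eq:a}, $a^2\sim s/T$ and $1-a^2\sim d/T$, whence
\[
\frac{\Var Q}{T^2a^4(1-a^2)^2}\sim\frac{4\lambda+2/d}L+\frac{2(1+d\lambda)^2}{dL(L-1)}=V_0\sim V .
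\]
Thus $(U-a^2)/(a^2(1-a^2)\sqrt V)\tod N(0,1)$. In particular $U/a^2$ and $(1-U)/(1-a^2)$ tend to $1$ in probability. This gives the claims about $B=(1+(L-1)U)/L$. Finally,
\[
\tilde s=\frac{d\,a^2}{1-a^2}\Big(1+\frac{U-a^2}{a^2(1-U)}\Big),
\]
and the first factor is $s(1+O(1/d))$ by \eqref{eq:a}.
\end{proof}

\begin{lemma}\label{lem:high}
If $V\to0$ and $d\eps\to\infty$, then $\lambda(\hat s-\tilde s)=o_P(\sqrt V)$.
\end{lemma}

\begin{proof}
Let $\hat S=\av(Y_i-\bar Y)(Y_i-\bar Y)^{\mathsf T}$, and let $\tau^2=\bar Y^{\mathsf T}\hat S\bar Y$ be the empirical variance of the numbers $\bar Y\cdot Y_i$. Since $|\zeta_i|^2=1-a^2-2a\,u\cdot\zeta_i$, these numbers equal
\[
\Big(1-\frac2L\Big)a\,u\cdot\zeta_i+\frac1L\sum_{j:\,j\ne i}\zeta_i\cdot\zeta_j
\]
up to a term that does not depend on $i$. Using $\tr\Cov Y=1-a^2$, we get
\begin{equation}\label{eq:tau}
\E\tau^2\le\|\Cov Y\|\Big(a^2+\frac{1-a^2}L\Big)\le\frac{C\,\E B}T,\qquad\text{so}\qquad\tau^2=O_P(B/T).
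\end{equation}
Also $\|S\|_F^2\le1/L+L^{-2}\sum_{i\ne j}(y_i\cdot y_j)^2\le1/2+O_P(1/k)$, and
\[
\|\hat S\|^{1/2}\le\|S\|^{1/2}+\big(\av(c_i-a)^2\big)^{1/2}=\|S\|^{1/2}+o_P(1).
\]
Hence $\|\hat S\|\le3/4$ with probability tending to one. We work on this event.

Let $t_i=\hat\theta\cdot Y_i$, and write $m(t_i)=\bar m(1+e_i)$ with $\bar m=\av m(t_i)$. Put $\kappa=(\av e_i^2)^{1/2}$ and $D=\av e_i(Y_i-\bar Y)$. Then \eqref{eq:mle} reads $\hat\theta=\bar m(\bar Y+D)$, and Cauchy--Schwarz gives
\[
|D|\le\kappa\|\hat S\|^{1/2},\qquad|\bar Y\cdot D|\le\kappa\tau .
\]
As $m$ is $1$-Lipschitz, the empirical variance of the $m(t_i)$ is at most that of the $t_i$. Therefore
\[
\kappa\le|\hat S^{1/2}(\bar Y+D)|\le\tau+\|\hat S\|\kappa .
\]
It follows that $\kappa\le4\tau$ and $|\bar Y+D|^2=B+O(\tau^2)$.

Now average the identity $v+m^2=d+tm$ over the $t_i$. Since $\av t_im(t_i)=|\hat\theta|^2$, this gives $\bar m^2(1+\kappa^2-|\bar Y+D|^2)=d-\av v(t_i)$. By \eqref{eq:tau} and Lemma \ref{lem:U},
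\[
|\hat\theta|^2=(d+O(1))\frac{B+O(\tau^2)}{1-B+O(\tau^2)}=\frac{d\,B}{1-B}\big(1+O_P(1/d)\big).
\]
Finally, $\frac{L-1}L\cdot\frac{d\,B}{1-B}=\tilde s+\frac dL$. Hence $\lambda(\hat s-\tilde s)=O_P(1/d+\lambda/L)=o_P(\sqrt V)$.
\end{proof}

\begin{lemma}\label{lem:low}
If $V\to0$ and $d\eps=O(1)$, then $L\to\infty$, $V\sim4\lambda/(L\I)$, and
\[
\lambda\hat s-1=\frac{2\bar\xi}{\rho\,\I}+o_P(\eps).
\]
\end{lemma}

\begin{proof}
The assumptions give
\begin{equation}\label{eq:sizes}
\frac{1+d\lambda}L=d\eps^2=O(\eps),\qquad\frac dL\le d^2\eps^2=O(1),
\end{equation}
and the first two claims follow. Put $\psi=\sqrt{d/(TL)}$. Since $\I\asymp d/T$ and $\rho\eps=\sqrt{T/(dL)}$,
\begin{equation}\label{eq:psi}
\bar\xi=O_P(\psi),\qquad\I\rho\eps\asymp\psi,\qquad\I\rho/L=O(d\eps\,\psi).
\end{equation}
We may assume that $d$ is constant or tends to infinity.

For $\alpha\in\R$ let $\beta_\alpha$ maximise $\ell(\alpha u+\beta)$ over $\beta\perp u$, and let $p(\alpha)$ be the maximum. The function $p$ is smooth and concave, it is maximal at $\hat\alpha=u\cdot\hat\theta$, and
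\begin{equation}\label{eq:prof}
\beta_\alpha=\av m(\alpha c_i+\beta_\alpha\cdot y_i)y_i,\qquad
p'(\alpha)=\av m(\alpha c_i+\beta_\alpha\cdot y_i)c_i-\alpha .
\end{equation}
Fix $H>0$. All estimates in Steps 1--3 are uniform over $|\alpha-\rho|\le H\rho\eps$.

\emph{Step 1: the tangential component.}
We have $\E|y|^2\le k/d$, because $(\rho+z)^2$ is stochastically larger than $z^2$. By symmetry $\|\E S\|\le1/d$, and so $\|S\|\le1/d+O_P(L^{-1/2})$. Let
\[
\beta^0=\av m(\rho c_i)y_i=\av\E[Z_i^\perp\mid Y_i],
\]
so that $\E|\beta^0|^2\le k/L$. From \eqref{eq:prof} and $0<m'<1$,
\begin{equation}\label{eq:beta}
|\beta_\alpha-\beta^0|\le\|S\||\beta_\alpha|+|\alpha-\rho|\av|y_i|=\|S\||\beta_\alpha|+O_P(L^{-1/2}).
\end{equation}
Hence $|\beta_\alpha|=O_P(\sqrt{d/L})$, which is $o_P(\rho)$ by \eqref{eq:sizes}.

\emph{Step 2: expansion of $p'$.}
With probability tending to one, $\alpha\ge\rho/2$ and $|\beta_\alpha|\le\rho/8$. Let $t$ lie between $\rho c_i$ and $\alpha c_i+\beta_\alpha\cdot y_i$. If $c_i\ge1/2$ then $t\ge\rho/8$, and otherwise $|Y_i-u|>1$. In both cases Lemma \ref{lem:radial} gives
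\[
|v'(t)|\le C\omega_i\,d\,T^{-3/2},\qquad\text{where}\quad\omega_i=1+(T/d)^{3/2}|Y_i-u|^3=O_*(1).
\]
In the same way $1-v(\rho c_i)\le C\omega_i\,d/T$. So by \eqref{eq:I}, $\hat\I=1-\av v(\rho c_i)c_i^2$ is an average of i.i.d.\ variables that have mean $\I$ and are $O_*(\I)$. Thus $\hat\I/\I\to1$ in probability. Taylor's formula yields
\[
p'(\alpha)=\bar\xi-\hat\I(\alpha-\rho)+\beta_\alpha\cdot\gamma+\mathcal R,\qquad\gamma=\av v(\rho c_i)c_iy_i,
\]
where, with $S_\omega=\av\omega_iy_iy_i^{\mathsf T}$,
\[
|\mathcal R|\le Cd\,T^{-3/2}\big(\bar\omega(\alpha-\rho)^2+\|S_\omega\||\beta_\alpha|^2\big).
\]
As $\omega$ is a function of $c$, the matrix $\E S_\omega$ is a multiple of the identity on $u^\perp$. By \eqref{eq:sizes},
\[
\E\|S_\omega\|_F^2\le\frac{(\E\omega|y|^2)^2}k+\frac{\E\omega^2|y|^4}L=O(d/T^2).
\]
Consequently $\mathcal R=O_P\big(T^{-1/2}L^{-1}+(d/T)^{5/2}L^{-1}\big)=O_P(\psi/\sqrt L)$.

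\emph{Step 3: the bias terms.} We claim that
\begin{equation}\label{eq:bias}
|\beta_\alpha|^2=\frac dL+o_P(s\eps),\qquad\beta_\alpha\cdot\gamma=\frac{\I\rho}{2L}+o_P(\psi).
\end{equation}
If $d$ is constant, every term here is negligible. Indeed, $1/L\le s\eps^2$, $|\beta_\alpha|=O_P(L^{-1/2})$, $\E|\gamma|^2\le\E|y|^2/L=O(\psi^2)$, and $\I\rho/L=o(\psi)$ by \eqref{eq:psi}.

Let $d\to\infty$. Solving $m^2-tm=d-v$ for $m$ shows that $m(t)$ is within $d^{-1/2}$ of $(t+\sqrt{t^2+4d})/2$. The latter equals $\sqrt T$ at $t=s/\sqrt T$, and $\rho c=s/\sqrt T+O_*(1)$. Since $m$ is $1$-Lipschitz and $x\mapsto x^2/(x^2+d)$ is $d^{-1/2}$-Lipschitz, Lemma \ref{lem:radial} gives
\[
m(\rho c)=\sqrt T+O_*(1),\qquad v(\rho c)=\frac T{T+d}+O_*(d^{-1/2}).
\]
Together with $\sqrt T\,c=\rho+O_*(1)$ and $\sqrt T\,y=Z^\perp+O_*(1)$, this yields
\[
m(\rho c)y=Z^\perp+O_*(1),\qquad v(\rho c)cy=\frac{\rho Z^\perp}{T+d}+O_*\Big(\frac{\rho+\sqrt d}T\Big).
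\]
Both errors are odd in $Z^\perp$, hence centred, so averaging reduces them by a factor $\sqrt L$. As $\|S\|=o_P(1)$, \eqref{eq:beta} now gives $\beta_\alpha=\bar Z^\perp+o_P(\sqrt{d/L})$. Since $L|\bar Z^\perp|^2\sim\chi^2_k$, we find
\[
|\beta_\alpha|^2=\frac dL(1+o_P(1)),\qquad
\beta_\alpha\cdot\gamma=\frac{\rho d}{L(T+d)}(1+o_P(1))+O_P(\psi^2).
\]
This implies \eqref{eq:bias}, because $d/L=O(s\eps)$, $d/(T+d)\sim\I/2$, $\I\rho/L=O(\psi)$ and $\psi\to0$.

\emph{Step 4: conclusion.}
Put $\alpha^*=\rho+\rho/(2L)+\bar\xi/\I$, which is $\rho+O_P(\rho\eps)$. For each $H$ we have shown that $p'(\alpha)=\I(\alpha^*-\alpha)+o_P(\I\rho\eps)$ uniformly on $|\alpha-\rho|\le H\rho\eps$. As $p'$ is monotone, $\hat\alpha=\alpha^*+o_P(\rho\eps)$. We may therefore apply \eqref{eq:bias} at $\hat\alpha$ to get
\[
|\hat\theta|^2=\hat\alpha^2+|\beta_{\hat\alpha}|^2=s+\frac{s+d}L+\frac{2\rho\bar\xi}{\I}+o_P(s\eps).
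\]
In particular $|\hat\theta|^2/L=s/L+o_P(s\eps)$. The lemma follows from $\hat s=|\hat\theta|^2-(|\hat\theta|^2+d)/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $d\eps\to\infty$, then \eqref{eq:goal} follows from Lemmas \ref{lem:U} and \ref{lem:high}. If $d\eps$ is bounded, note that $\Lambda=O_*(\sqrt{dT})$, so $\xi=O_*(\sqrt\I)$ by \eqref{eq:xi}. Lyapunov's theorem gives $\bar\xi\sqrt{L/\I}\tod N(0,1)$, and \eqref{eq:goal} follows from Lemma \ref{lem:low}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}

Draw the common direction $u$ uniformly from $\Sp^{d-1}$, independently of the $Z_i$. This gives a one-parameter model for the sample, whose densities are positive and smooth in $\lambda$. Lemma \ref{lem:J} bounds its Fisher information. Lemma \ref{lem:lan} then turns this bound and Theorem \ref{thm:main} into local asymptotic normality.

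\begin{lemma}\label{lem:J}
There is a smooth function $\sigma(\lambda)>0$ such that the sample $X_i=\sigma(\lambda)(\rho u+Z_i)$, $i\le L$, has Fisher information at most $(d/k)^3/V_0$ for $\log\lambda$. The information $\mathcal J$ in $Y_1,\dots,Y_L$ satisfies
\[
\mathcal J\le\min\Big\{\frac{L\I}{4\lambda},\ \frac{(d/k)^3}{V_0}\Big\}.
\]
\end{lemma}

\begin{proof}
The score of a statistic is the conditional expectation of the full score. Revealing $u$ therefore gives $\mathcal J\le L\I/(4\lambda)$, and the second bound on $\mathcal J$ follows from the claim about the $X_i$.

Put $\nu=Ls$ and
\[
E_1=\sqrt L\,\bar z,\qquad E_2=L|\bar Z^\perp|^2-k,\qquad E_3=\sum_i|Z_i|^2-Ld-E_2 .
\]
These variables are centred and uncorrelated, with variances $1$, $2k$ and $2(Ld-k)$. Let $\kappa$ be the derivative of $\log\sigma$ with respect to $\log s=-\log\lambda$. The score of $(u,X_1,\dots,X_L)$ for $\log s$ is
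\[
\mathcal S=\tfrac12\sqrt\nu E_1+\kappa(\sqrt\nu E_1+E_2+E_3).
\]
Given the $X_i$, the direction $u$ has density proportional to $e^f$, where $f(u)=L\rho\,u\cdot\bar X/\sigma$. The spherical Laplacian and gradient of $f$ satisfy
\[
\Delta f=-kf=-k(\nu+\sqrt\nu E_1),\qquad|\nabla f|^2=\nu(E_2+k).
\]
Since $\int(\Delta f+|\nabla f|^2)e^f=\int\Delta e^f=0$, the variable $\sqrt\nu E_2-kE_1$ has conditional mean zero given the $X_i$. So for any $b\in\R$, the information in the $X_i$ is at most the variance of
\[
\mathcal S+b(\sqrt\nu E_2-kE_1)=:x_1E_1+x_2E_2+x_3E_3 .
\]
As $(\kappa,b)$ varies, $x$ ranges over the plane $\sqrt\nu x_1+kx_2-(\nu+k)x_3=\nu/2$. The minimum of $x_1^2+2kx_2^2+2(Ld-k)x_3^2$ on this plane is
\[
\nu^2\Big(4\nu+2k+\frac{2(\nu+k)^2}{Ld-k}\Big)^{-1}.
\]
The minimising $\kappa$ is smooth in $s$, and integrating it defines $\sigma$. On the other hand, \eqref{eq:V0} can be written as
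\[
V_0=\nu^{-2}\Big(4\nu+2d+\frac{2(\nu+d)^2}{(L-1)d}\Big).
\]
We conclude using $\nu+k\ge(k/d)(\nu+d)$ and $Ld-k\le(d/k)(L-1)d$.
\end{proof}

The next lemma is an asymptotic form of the classical fact that equality in the Cram\'er--Rao bound forces an exponential family \cite{Wij}.

\begin{lemma}\label{lem:lan}
Consider a sequence of models with positive densities $p_h$, $h\in\R$, that are continuously differentiable in $h$, with scores $\mathcal S_h$. Suppose that $\limsup\sup_{|h|\le H}\E_h\mathcal S_h^2\le1$ for every $H$. Suppose also that a sequence of statistics $N$ converges in law under $p_h$ to $G+h$ for every $h$, where $G$ is standard normal. Then, under $p_0$,
\[
\log(p_h/p_0)=hN-h^2/2+o_P(1).
\]
\end{lemma}

\begin{proof}
Fix $H,K>0$. Let $\chi:\R\to[0,1]$ be continuous, compactly supported and equal to $1$ on $[-K,K]$, and put $g_h=(N-h)\chi(N)$. By Fubini's theorem,
\[
\int_{-H}^H\E_h[g_h\mathcal S_h]\,dh=\E_Hg_H-\E_{-H}g_{-H}+\int_{-H}^H\E_h\chi(N)\,dh .
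\]
The right side converges to its value in the normal shift model. By the same identity in that model, this value is $\int_{-H}^H\E[G^2\chi(G+h)]\,dh$. Expanding the square, we get
\[
\limsup\int_{-H}^H\E_h(\mathcal S_h-g_h)^2\,dh\le\int_{-H}^H\E\big[G^2(1-\chi(G+h))^2\big]\,dh .
\]
The right side can be made arbitrarily small by the choice of $\chi$. Hence
\[
\int_{-H}^H\E_h\big[(\mathcal S_h-N+h)^2\,1_{\{|N|\le K\}}\big]\,dh\to0 .
\]
The function $q_h=\sqrt{p_h}\,e^{-hN/2+h^2/4}$ satisfies $\partial_hq_h=\frac12(\mathcal S_h-N+h)q_h$, and the exponential factor is bounded for $|h|\le H$, $|N|\le K$. By Cauchy--Schwarz in $h$,
\[
\E_0\big[(q_h/q_0-1)^2\,1_{\{|N|\le K\}}\big]=\int_{\{|N|\le K\}}(q_h-q_0)^2\to0
\]
for $|h|\le H$. As $N$ is tight, $q_h/q_0\to1$ in probability under $p_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A supremum over $u$ dominates the average over $u$, so we may work in the models of Lemma \ref{lem:J}.

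The quantity $V_0$ increases with $\lambda$, and $d/k\le2$. So at all noise levels above $\lambda$ the information is at most $16/V$, for projected and unprojected data alike. The densities $p$ and $\tilde p$ at $\lambda$ and $\lambda e^{2\delta}$ therefore satisfy
\[
\tfrac12\|p-\tilde p\|_1\le\|\sqrt p-\sqrt{\tilde p}\|_2\le2\delta\cdot\tfrac12\sqrt{16/V}\le\tfrac12 .
\]
The events $\{|\log(\tilde\lambda/\lambda')|<\delta\}$ for the two values of $\lambda'$ are disjoint, so the two error probabilities sum to at least $1/2$. This proves (a) for both kinds of data.

For (b), put $\lambda_h=\lambda e^{h\sqrt V}$. By Proposition \ref{prop:info}, $V(L,d,\lambda_h)\sim V$ uniformly for bounded $h$. Theorem \ref{thm:main} then gives the statement about $\hat\lambda$. It also shows that $N=\log(\hat\lambda/\lambda)/\sqrt V$, set to $0$ when $\hat\lambda=\infty$, converges in law to $G+h$ under $\lambda_h$.

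The information for $h$ is $V\mathcal J(\lambda_h)$, and it is at most $1+o(1)$ uniformly for bounded $h$. On subsequences with $d\to\infty$ this follows from the second bound of Lemma \ref{lem:J}, which also covers unprojected data. On subsequences with constant $d$ it follows from the first bound and Lemma \ref{lem:low}. By Lemma \ref{lem:lan}, the models are locally asymptotically normal with unit information.

For such models the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW} states that any estimators $\tilde h$ satisfy
\[
\sup_{A\subset\R\text{ finite}}\ \liminf\ \max_{h\in A}\E_hw(|\tilde h-h|)\ge\E w(|G|).
\]
Taking $\tilde h=\log(\tilde\lambda/\lambda)/\sqrt V$ proves (b) and the rest of (c).
\end{proof}

\subsection{Proof of Proposition \ref{prop:comp}}\label{sec:pfcomp}

(a) A standard reflection argument shows that $u$ is the unique Fr\'echet mean. For $q\ne u$, let $x\mapsto x^*$ be the reflection exchanging $u$ and $q$. The density $p$ of $Y$ is strictly increasing in $u\cdot x$, so
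\[
\E\dist^2(q,Y)-F(\lambda)=\int_{u\cdot x>q\cdot x}\big(\dist^2(q,x)-\dist^2(u,x)\big)\big(p(x)-p(x^*)\big)\,dx>0 .
\]
We now argue as in \cite{DM}. The functions $\dist^2(q,\cdot)$ are uniformly Lipschitz in $q$, so they form a Donsker class; let $\mathbb G(q)$ be their empirical process. An empirical minimiser $\hat q$ converges to $u$ in probability, and
\[
0\ge\sqrt L\,\av\big(\dist^2(\hat q,Y_i)-\phi_i^2\big)\ge\mathbb G(\hat q)-\mathbb G(u)=o_P(1).
\]
Thus $\sqrt L(\hat F-F(\lambda))\tod N(0,\Var\phi^2)$.

The derivative of $\E\phi^2$ in $\rho$ is $\Cov(\phi^2,\xi)$. It is strictly negative by Fatou's lemma, since \eqref{eq:cot} gives $\partial_\rho\phi=-|Z^\perp|/R^2<0$. By the delta method, $\sqrt L\log(\hat\lambda_{\rm int}/\lambda)$ is asymptotically centred normal with variance $4\lambda/(\I r^2)$, and $LV\to4\lambda/\I$. If $r^2=1$, then $\arccos^2c$ would be an affine function of $m(\rho c)c$ on $(-1,1)$. This is impossible, as only the former has an unbounded derivative near $c=-1$.

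(b) Here $V\to0$ by \eqref{eq:V0}, and $d\eps\ge\sqrt{d\lambda/K}\to\infty$. Lemma \ref{lem:U} gives $B=(1+o_P(1))(s/d+1/L)$. For $q=\pr(\bar Y)$ we have $\av q\cdot Y_i=\sqrt B$ and, by \eqref{eq:tau}, $\av(q\cdot Y_i)^2=B+\tau^2/B=O_P(1/L)$. Since $\arccos^2x=\pi^2/4-\pi x+O(x^2)$ on $[-1,1]$,
\[
\hat F\le\frac{\pi^2}4-\pi\sqrt B+O_P(1/L)\le\frac{\pi^2}4-(\pi+o_P(1))\sqrt{\frac{s+1/K}d}.
\]
For fixed $s'$, the same expansion and Lemma \ref{lem:mom} give $F(1/s')=\pi^2/4-(\pi+o(1))\sqrt{s'/d}$. With $s'=s+1/(2K)$ we obtain $\PP(\hat F<F(1/s'))\to1$.

(c) By the definition of $\hat s$,
\[
\frac\lambda{\hat\lambda_{\rm ML}}-1=b+\frac L{L-1}(\lambda\hat s-1),\qquad b=\frac{1+d\lambda}{L-1}\asymp d\eps^2 .
\]
Note that $b\to0$ forces $L\to\infty$. By \eqref{eq:goal}, consistency is therefore equivalent to $b\to0$, and the standard normal limit is equivalent to $b/\sqrt V\to0$. As $\eps^2\le V\le C(\eps^2+d\eps^4)$, we have
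\[
C^{-1}\min\{d\eps,\sqrt d\}\le b/\sqrt V\le Cd\eps .
\]
So the latter condition holds exactly when $d^2\eps^2=d(1+d\lambda)/L\to0$. \qed

\end{document}
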